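# A short proof of the possibilistic Bernstein–von Mises theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The possibilistic Bernstein–von Mises theorem of Martin and Williams says that the contour of a likelihood-based inferential model (IM) merges with a Gaussian possibility contour, uniformly on compact sets. Its proof passes through a uniform version of Wilks's theorem and several results from empirical process theory. Is that machinery needed? This paper shows that it is not. Contiguity handles parameter values near the truth, Markov's inequality handles the rest, and one Gaussian comparison supplies the estimates for both. The original proof uses its moment and consistency hypotheses uniformly on compact sets, although they are stated pointwise. That uniformity is made explicit here, and two counterexamples show that the theorem is false if it is dropped from either hypothesis.

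*Keywords and phrases:* contiguity; Gaussian comparison; inferential model; relative likelihood; Wilks's theorem.

## 1 Introduction

Wilks (1938) showed that the likelihood ratio statistic, evaluated at the true parameter value, is asymptotically chi-square. An inferential model (IM) asks more of this statistic. Its possibility contour calibrates the statistic at every parameter value, each under its own sampling distribution, and inference is based on suprema of that contour. Large-sample approximations for IMs therefore have to be uniform in the parameter.

Martin and Williams (2024b, Theorem 1) give such an approximation: on compact sets, the IM contour merges with a Gaussian possibility contour whose covariance is the Cramér–Rao bound. A local version was announced without proof in Martin and Williams (2024a). The result is quoted or applied in Martin (2025), Raner (2026), and Martin and Patel (2026), but I know of no second proof. The original argument first seeks a chi-square limit that is uniform over the sampling parameter. It then treats bounded and divergent local sequences separately. Along the way it imports four substantial results:

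- a rate theorem for M-estimators (van der Vaart 1998, Corollary 5.53);
- a likelihood expansion that is uniform on growing balls (ibid., proof of Theorem 7.12);
- the Donsker property of Lipschitz classes (ibid., Example 19.7);
- local asymptotic normality uniformly in the base point (Bickel et al. 1998, Proposition 2.1.2).

The proof given here uses none of these, and it does not need the chi-square limit to be uniform on compact sets. It relies on Le Cam's pointwise theory at the true parameter and on the Sudakov–Fernique inequality for finite Gaussian vectors. Every uniform estimate is proved from these, without chaining or peeling.

One qualification concerns the statement itself. The original theorem assumes a moment bound and consistency at each parameter value, but its proof treats both as uniform on compact sets. *Read pointwise, the theorem is false*, as Theorem 2 below shows. Theorem 1 proves the full conclusion under the uniform reading, and it proves the local conclusion under the pointwise hypotheses exactly as printed.

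## 2 Background

### 2.1 Possibility theory

A possibility contour is a function with values in $[0,1]$ and supremum 1. The possibility of a set is the supremum of the contour over that set. Let
$$H(t)=\mathsf P\{\mathsf{ChiSq}(D)\ge t\}.$$
The Gaussian possibility contour on $\mathbb R^D$, with mean $\mu$ and covariance $\Sigma$, is
$$\gamma_{\mu,\Sigma}(\theta)=H\{(\theta-\mu)^\top\Sigma^{-1}(\theta-\mu)\}.$$

### 2.2 Inferential models

Let $\{\mathsf P_\theta:\theta\in\mathbb T\}$ be a model with $\mathbb T\subseteq\mathbb R^D$ open and with densities $p_\theta$ relative to a $\sigma$-finite measure $\nu$. The data $X^n=(X_1,\dots,X_n)$ are iid from $\mathsf P_\Theta$. Write $\ell_\theta=\log p_\theta$ and $\ell_n(\theta)=\sum_i\ell_\theta(X_i)$. The likelihood ratio statistic and its tail function are
$$\Lambda_n(\theta)=2\sup_{\vartheta\in\mathbb T}\{\ell_n(\vartheta)-\ell_n(\theta)\},\qquad H_n^\theta(t)=\mathsf P_\theta\{\Lambda_n(\theta)\ge t\}.$$
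The relative likelihood is $e^{-\Lambda_n(\theta)/2}$, so the IM contour is
$$\pi_{X^n}(\theta)=H_n^\theta\{\Lambda_n(\theta)\}.\tag{1}$$

### 2.3 Gaussian comparison

The first of two imported facts is the Sudakov–Fernique inequality, in the non-centered form due to Vitale (2000). Chatterjee (2005, Theorem 1.2) gives a short proof by integration by parts.

**Fact 1.** *Let $(G_t)$ and $(G_t')$ be Gaussian vectors with the same finite index set and the same means. If $\operatorname{var}(G_s-G_t)\le\operatorname{var}(G_s'-G_t')$ for all $s,t$, then $\mathsf E\max_tG_t\le\mathsf E\max_tG_t'$.*

## 3 Possibilistic Bernstein–von Mises theorem

### 3.1 Preview

Consider the $\mathsf N(\theta,1)$ model, and put $Z=n^{1/2}(\bar X-\theta)$ and $u=n^{1/2}(\vartheta-\theta)$. Then
$$\ell_n(\vartheta)-\ell_n(\theta)=uZ-\tfrac12u^2\le Z^2-\tfrac14u^2.$$
So the log-likelihood ratio lies below a parabola whose random height has bounded mean under $\mathsf P_\theta$.

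This one bound does three jobs. At $\theta=\Theta$, it gives the $n^{-1/2}$ rate of the maximum likelihood estimator. It also shows that the observed $\Lambda_n$ is large away from $\Theta$. At a general $\theta$, it gives $H_n^\theta(t)=O(1/t)$. By (1), the last two facts make the contour small away from $\Theta$. A chi-square limit is then needed only within $O(n^{-1/2})$ of $\Theta$, where contiguity provides it. Lemma 2 shows that such a parabola exists in general.

### 3.2 Regularity conditions

Write $s_\theta=p_\theta^{1/2}$ and $\mathsf Pf=\int f\,d\mathsf P$. The hypotheses of Martin and Williams (2024b, Theorem 1) are as follows.

- **(C1)** The model is regular. That is, $\theta\mapsto s_\theta$ is continuously Fréchet differentiable into $L_2(\nu)$, with derivative $\dot s_\theta$, and $I_\theta=4\int\dot s_\theta\dot s_\theta^\top\,d\nu$ is non-singular.
- **(C2)** There is a function $m$ with $|\ell_\theta(x)-\ell_\vartheta(x)|\le m(x)\|\theta-\vartheta\|$ for all $x,\theta,\vartheta$, and $\mathsf P_\theta m^2<\infty$ for all $\theta$.
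- **(C3)** The maximum likelihood estimator $\hat\theta_n$ is consistent. That is, under each $\mathsf P_\theta$ it exists with probability tending to 1 and converges in probability to $\theta$.

Set $\hat\theta_n=\infty$ when no maximizer exists. The uniform reading of (C2) and (C3) on a compact set $\mathcal K\subset\mathbb T$ is
$$\sup_{\theta\in\mathcal K}\mathsf P_\theta m^2<\infty\qquad\text{and}\qquad\sup_{\theta\in\mathcal K}\mathsf P_\theta(\|\hat\theta_n-\theta\|>\delta)\to0\quad\text{for all }\delta>0.\tag{U}$$

Let $\dot\ell_\Theta=2\dot s_\Theta/s_\Theta$ be the score, which has mean 0 and covariance $I_\Theta$. Put
$$\Delta_n=n^{-1/2}I_\Theta^{-1}\sum_{i=1}^n\dot\ell_\Theta(X_i),\qquad\theta_n^z=\Theta+n^{-1/2}z,$$
and define the remainder $e_n$ by
$$\ell_n(\theta_n^z)-\ell_n(\Theta)=z^\top I_\Theta\Delta_n-\tfrac12z^\top I_\Theta z+e_n(z).\tag{2}$$
The second imported fact is local asymptotic normality at $\Theta$, together with Le Cam's first and third lemmas (van der Vaart 1998, Theorem 7.2 and Examples 6.5 and 6.7).

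**Fact 2.** *Assume (C1), and let $z_n\to z$ be deterministic. Then $e_n(z_n)\to0$ in $\mathsf P_\Theta$-probability. The laws of $X^n$ under $\theta_n^{z_n}$ are contiguous to those under $\Theta$, and under the former $\Delta_n\to\mathsf N_D(z,I_\Theta^{-1})$ in distribution.*

### 3.3 Main result

Let $\gamma_{X^n}$ be the Gaussian contour with mean $\Theta+n^{-1/2}\Delta_n$ and covariance $(nI_\Theta)^{-1}$. Equivalently,
$$\gamma_{X^n}(\theta_n^z)=H\{Q_n(z)\},\qquad Q_n(z)=(z-\Delta_n)^\top I_\Theta(z-\Delta_n).\tag{3}$$

**Theorem 1.** *Assume (C1)–(C3).*

*(a) For every $A<\infty$,*
$$\sup_{\|z\|\le A}\bigl|\pi_{X^n}(\theta_n^z)-\gamma_{X^n}(\theta_n^z)\bigr|\to0\quad\text{in $\mathsf P_\Theta$-probability.}$$

*(b) For every compact $\mathcal K\subset\mathbb T$ on which (U) holds,*
$$\sup_{\theta\in\mathcal K}\bigl|\pi_{X^n}(\theta)-\gamma_{X^n}(\theta)\bigr|\to0\quad\text{in $\mathsf P_\Theta$-probability.}$$

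The proof is in Appendix A.1. The next result, which plays no part in that proof, shows that neither half of (U) can be omitted.

**Theorem 2.** *There are two models with $\mathbb T=\mathbb R^3$ that satisfy (C1)–(C3) and have the following properties. Model I satisfies the first half of (U) on every compact set, and Model II satisfies the second. In both models, for every $\Theta$,*
$$\mathsf P_\Theta\Bigl\{\sup_{\|\theta\|\le1}|\pi_{X^n}(\theta)-\gamma_{X^n}(\theta)|>\tfrac13\Bigr\}\to1\quad\text{along }n=16^k.$$

*Proof.* See Appendix A.2. ∎

### 3.4 Take-home message

The Gaussian shape of the IM contour is a local property, and it holds under the pointwise hypotheses. Away from $\Theta$, the contour only has to be small. Its value at $\theta$ is computed under $\mathsf P_\theta$, so this requires some control that is uniform in $\theta$. A first-moment bound is enough.

### 3.5 Technical remarks

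*Remark 1 (The role of uniformity).* The proof uses (U) only to obtain
$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\mathcal K}H_n^\theta(t)=0,\tag{4}$$
so part (b) holds under (C1)–(C3) and (4). Lemma 1 of Martin and Williams (2024b) asserts the stronger property $\sup_{\theta\in\mathcal K}\|H_n^\theta-H\|_\infty\to0$. The present proof therefore covers every model satisfying (C1)–(C3) for which that first step of the original proof is valid. Uniformity enters their argument in that lemma, where the localization of $\hat\theta_n$ and the likelihood expansion are taken to hold simultaneously over a compact set.

*Remark 2 (Checking the conditions).* The first half of (U) holds if $\theta\mapsto\mathsf P_\theta m^2$ is continuous. If $\mathbb T$ is convex and the log-likelihood is concave, then the second half follows from the first. Indeed, for small $\delta$, Lemma 2 shows that $\ell_n<\ell_n(\theta)$ on the sphere of radius $\delta$ about $\theta$, except with $\mathsf P_\theta$-probability $O(1/n)$ uniformly on $\mathcal K$.

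*Remark 3 (Sources of the ideas).* Splitting into a center and tails, and using contiguity in the center, is Le Cam's strategy; see van der Vaart (1998, Chs. 10 and 16). Lemma 1 combines three known devices:

- Gaussian symmetrization (e.g., Ledoux and Talagrand 1991);
- comparison of a Lipschitz class with a linear one (Bartlett and Mendelson 2002; Maurer 2016);
- localization by a negative quadratic offset (Liang et al. 2015).

Bounds related to Lemma 2 appear in Ibragimov and Has'minskii (1981), Kim and Pollard (1990), and Spokoiny (2012). The expansion in Lemma 3 is standard and is usually proved by bracketing (van der Vaart 1998, Lemma 19.31). What this paper adds is the reduction of the IM theorem to Lemma 1, together with the counterexamples.

## 4 Conclusion

The possibilistic Bernstein–von Mises theorem follows from pointwise local asymptotic normality and one Gaussian comparison. Its local form holds under the hypotheses originally stated. Its form on compact sets holds when the moment and consistency hypotheses are uniform, and it can fail otherwise. Lemma 1 does not involve a likelihood, so it may also be useful for IMs built from an empirical risk.

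## A Technical details

### A.1 Proof of Theorem 1

Fix a compact set $\mathcal C\subset\mathbb T$ whose interior contains $\mathcal K\cup\{\Theta\}$. For part (a), take $\mathcal K=\{\Theta\}$. For any $A>0$ and all large $n$,
$$\sup_{\mathcal K}|\pi_{X^n}-\gamma_{X^n}|\le\sup_{\|z\|\le A}|\pi_{X^n}-\gamma_{X^n}|(\theta_n^z)+\sup_{\|z\|>A,\ \theta_n^z\in\mathcal K}(\pi_{X^n}+\gamma_{X^n})(\theta_n^z).\tag{5}$$
Both terms will be controlled through the following inequality.

**Lemma 1.** *Let $X_1,\dots,X_n$ be iid $\mathsf P$. Let $f_u$, for $u\in U\subseteq\mathbb R^D$, be integrable functions with $|f_u-f_v|\le m\|u-v\|$ and $\mathsf Pm^2<\infty$. Put $W(u)=n^{-1/2}\sum_i\{f_u(X_i)-\mathsf Pf_u\}$. Then, for any $v_1,\dots,v_N\in U$ and $a>0$,*
$$\mathsf E\max_{j\le N}\sup_{u\in U}\bigl\{W(u)-W(v_j)-a\|u-v_j\|^2\bigr\}\le\frac{16(D+\log N)\,\mathsf Pm^2}{a}.$$

*Proof.* By continuity and monotone convergence, we may take $U$ finite. For $t=(j,u)$, write $d_t=f_u-f_{v_j}$ and $b_t=a\|u-v_j\|^2$. Let $(X_i')$ be an independent copy of the sample. Let $g_i$ be iid centered normal variables, independent of both samples, scaled so that $\mathsf E|g_i|=1$. Their variance is less than 2. The left-hand side is at most $\mathsf E\max_tG_t$, where
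$$G_t=n^{-1/2}\sum_ig_i\{d_t(X_i)-d_t(X_i')\}-b_t.$$
To see this, replace $\mathsf Pd_t$ by $d_t(X_i')$ using Jensen's inequality, insert the signs of the $g_i$ by symmetry, and insert the factors $|g_i|$ using Jensen's inequality again.

Now condition on both samples and set $\sigma^2=2n^{-1}\sum_i\{m(X_i)+m(X_i')\}^2$. With $Z_1,\dots,Z_N$ independent standard normal vectors in $\mathbb R^D$, define
$$G_t'=\sqrt2\,\sigma Z_j^\top(u-v_j)-b_t.$$
For $t=(j,u)$ and $s=(k,w)$, the Lipschitz condition gives
$$\operatorname{var}(G_t-G_s)\le\begin{cases}\sigma^2\|u-w\|^2&\text{if }j=k,\\2\sigma^2(\|u-v_j\|^2+\|w-v_k\|^2)&\text{if }j\ne k.\end{cases}$$
In both cases the bound is at most $\operatorname{var}(G_t'-G_s')$, so Fact 1 applies. Completing the square gives $\max_tG_t'\le\sigma^2\max_j\|Z_j\|^2/(2a)$. Finally, $\mathsf E\sigma^2\le8\mathsf Pm^2$, and Jensen's inequality gives
$$\mathsf E\max_j\|Z_j\|^2\le4\log\bigl(N\,\mathsf Ee^{\|Z_1\|^2/4}\bigr)=4\log(N2^{D/2})\le4(D+\log N).\qquad∎$$

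Taking $N=1$ produces the parabola of Section 3.1.

**Lemma 2.** *There is a $c>0$ such that, for all $n$ and all $\theta,\vartheta\in\mathcal C$,*
$$\ell_n(\vartheta)-\ell_n(\theta)\le\xi_n(\theta)-cn\|\vartheta-\theta\|^2,$$
*where $\xi_n(\theta)\ge0$ is a random variable with $\mathsf E_\theta\,\xi_n(\theta)\le16D\,\mathsf P_\theta m^2/c$.*

*Proof.* First, the ratio $\|s_\vartheta-s_\theta\|_{L_2}/\|\vartheta-\theta\|$ is bounded away from 0 over distinct $\theta,\vartheta\in\mathcal C$. Suppose instead that it tends to 0 along a sequence of pairs. Pass to a subsequence along which both points converge and the direction of their difference converges to a unit vector $w$. The two limit points index the same distribution, so by (C3) they are the same point $\theta_*$. By (C1), the ratio then tends to $\|w^\top\dot s_{\theta_*}\|_{L_2}>0$, a contradiction.

Since $\log y\le2(y^{1/2}-1)$, it follows that, for some $c>0$,
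$$\mathsf P_\theta(\ell_\vartheta-\ell_\theta)\le-\|s_\vartheta-s_\theta\|_{L_2}^2\le-2c\|\vartheta-\theta\|^2.$$
Apply Lemma 1 under $\mathsf P_\theta$ to the functions $f_\vartheta=n^{1/2}(\ell_\vartheta-\ell_\theta)$, whose Lipschitz coefficient is $n^{1/2}m$, with $N=1$, $v_1=\theta$ and $a=cn$. The last display gives $\ell_n(\vartheta)-\ell_n(\theta)\le W(\vartheta)-2cn\|\vartheta-\theta\|^2$. So $\xi_n(\theta)=\sup_{\vartheta\in\mathcal C}\{W(\vartheta)-cn\|\vartheta-\theta\|^2\}$ has the required properties. ∎

Taking the $v_j$ to be a net makes the remainder in (2) uniformly small.

**Lemma 3.** *For every $A<\infty$, $\ \mathsf E_\Theta\sup_{\|z\|\le A}|e_n(z)|\to0$.*

*Proof.* The process $W=e_n-\mathsf E_\Theta e_n$ has the form in Lemma 1, with
$$f_z=n^{1/2}(\ell_{\theta_n^z}-\ell_\Theta)-z^\top\dot\ell_\Theta$$
and Lipschitz coefficient $\tilde m=m+\|\dot\ell_\Theta\|$. Since $f_0=0$, we have $\operatorname{var}e_n(z)\le\|z\|^2\,\mathsf P_\Theta\tilde m^2$.

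A sequence that vanishes in probability and has bounded variances has bounded means, by Chebyshev's inequality. It is therefore bounded in $L_2$, and so it vanishes in $L_1$. Hence Fact 2 and compactness give $\varepsilon_n:=\sup_{\|z\|\le A}\mathsf E_\Theta|e_n(z)|\to0$.

Let $v_1,\dots,v_N$ be an $\eta$-net in the ball $\|z\|\le A$, with $N\le(1+2A/\eta)^D$. If $\|z-v_j\|\le\eta$, then
$$|e_n(z)|\le|e_n(v_j)|+2\varepsilon_n+\eta+\bigl\{|W(z)-W(v_j)|-\eta^{-1}\|z-v_j\|^2\bigr\}.$$
Lemma 1, applied to $f_z$ and to $-f_z$ with $a=1/\eta$, yields
$$\mathsf E_\Theta\sup_{\|z\|\le A}|e_n(z)|\le(N+2)\varepsilon_n+\eta+32\eta(D+\log N)\,\mathsf P_\Theta\tilde m^2.$$
Let $n\to\infty$ and then $\eta\to0$. ∎

*Proof of part (a).* Put $\hat z=n^{1/2}(\hat\theta_n-\Theta)$. With probability tending to 1 we have $\hat\theta_n\in\mathcal C$, and then $c\|\hat z\|^2\le\xi_n(\Theta)$ by Lemma 2. So $\hat z$, like $\Delta_n$, is bounded in $\mathsf P_\Theta$-probability. By (2),
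$$0\le\Lambda_n(\theta_n^z)=Q_n(z)-Q_n(\hat z)+2e_n(\hat z)-2e_n(z).$$
Taking $z=\Delta_n$ and using Lemma 3 shows that $Q_n(\hat z)\to0$ in probability. The same identity then gives
$$\sup_{\|z\|\le A}|\Lambda_n(\theta_n^z)-Q_n(z)|\to0\quad\text{in $\mathsf P_\Theta$-probability.}\tag{6}$$

Let $z_n\to z$ in this ball. By Fact 2, under $\theta_n^{z_n}$ the convergence (6) still holds and $Q_n(z_n)\to\mathsf{ChiSq}(D)$ in distribution. So $\Lambda_n(\theta_n^{z_n})$ has the same limit. Its tail function converges to $H$ uniformly, because $H$ is continuous. Since the ball is compact,
$$\sup_{\|z\|\le A}\|H_n^{\theta_n^z}-H\|_\infty\to0.$$
Part (a) now follows from (1), (3), (6) and the uniform continuity of $H$. ∎

*Proof of part (b).* If $\theta\in\mathcal K$ and $\hat\theta_n\in\mathcal C$, then $\Lambda_n(\theta)\le2\xi_n(\theta)$ by Lemma 2. Markov's inequality gives
$$H_n^\theta(t)\le\frac{32D\,\mathsf P_\theta m^2}{ct}+\mathsf P_\theta(\hat\theta_n\notin\mathcal C),$$
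so (U) implies (4).

By Markov's inequality again, the event $\{2\xi_n(\Theta)\le cA^2,\ \|\Delta_n\|\le A/2\}$ has $\mathsf P_\Theta$-probability $1-O(A^{-2})$, uniformly in $n$. On this event, whenever $\|z\|>A$ and $\theta_n^z\in\mathcal K$,
$$\Lambda_n(\theta_n^z)\ge2\{\ell_n(\Theta)-\ell_n(\theta_n^z)\}\ge2c\|z\|^2-2\xi_n(\Theta)\ge cA^2.$$
Also $Q_n(z)\ge\lambda A^2/4$, where $\lambda>0$ is the smallest eigenvalue of $I_\Theta$. The second term in (5) is therefore at most
$$\sup_{\theta\in\mathcal K}H_n^\theta(cA^2)+H(\lambda A^2/4).$$
The first term vanishes by part (a). Let $n\to\infty$ and then $A\to\infty$, using (4). ∎

### A.2 Proof of Theorem 2

The idea is to attach a discrete observation to a Gaussian one. Under a special parameter value $t_k$, a certain block of outcomes is seen about once in $16^k$ draws, and seeing it makes the likelihood enormous somewhere else. Under a fixed parameter value, these blocks are too rare to affect (C2) or (C3).

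*Construction.* For $k\ge1$, put $r_k=2^{-k}$, $M_k=2^{32^k}$ and $N_k=M_k^{24}$. Let $\mathcal V_k$ be disjoint sets of positive integers with $|\mathcal V_k|=N_k$. Let $B_k\subset\mathbb R^3$ be the open ball with center $t_k=(4r_k,0,0)$ and radius $r_k$. For each $v\in\mathcal V_k$, choose an open ball $B_v'$ of radius $\rho_k$ so that all the balls, primed and unprimed, are disjoint. The two models differ as follows.

- **Model I:** $\beta_k=r_k^4$ and $\rho_k=M_k$.
- **Model II:** $\beta_k=M_k^{-24}$, $\rho_k=M_k^{-9}$, and $B_v'\subset-B_k$. This is possible because $N_k$ such balls fit in a cube of side $2/M_k$.

In both, $\beta_k\le r_k^4$. Say that $\theta$ has level $k(\theta)=k$ if it lies in $B_k$ or in some $B_v'$ with $v\in\mathcal V_k$. All other points, including the origin, have level 0.

For a ball $B$ with center $t$ and radius $\rho$, let $\psi_{B,M}(\theta)=M^2(1-\|\theta-t\|^2/\rho^2)_+^2$. This function is continuously differentiable, with $\|\nabla\psi\|\le4(M/\rho)\psi^{1/2}$. Hence, for $\beta>0$,
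$$\|\nabla\psi\|\le4M^2/\rho,\qquad\|\nabla\log(\beta+\psi)\|\le2M/(\rho\beta^{1/2}).\tag{7}$$
Define a square-summable sequence $h_\theta$ by $h_\theta(0)=1$ and
$$h_\theta(v)=N_k^{-1/2}\{\beta_k+\psi_{B_k,r_k}(\theta)+\psi_{B_v',M_k}(\theta)\},\qquad v\in\mathcal V_k.$$
Its Euclidean norm satisfies $1\le\|h_0\|\le\|h_\theta\|\le2$.

An observation is an independent pair $X=(Y,V)$. The vector $Y$ is normal with identity covariance and mean $\tau(\theta)$, where $\tau$ applies $\tanh$ to each coordinate. The variable $V$ has mass function $q_\theta=h_\theta^2/\|h_\theta\|^2$.

*Condition (C1).* The map $\theta\mapsto h_\theta-h_0$ is a sum of continuously differentiable terms, one for each of the disjoint balls. There are finitely many terms at level $k$, and by (7) they and their derivatives have norm at most $4r_k$. So the series and its derivative converge uniformly, and the derivative has norm at most 2. Thus $q_\theta^{1/2}=h_\theta/\|h_\theta\|$ is continuously differentiable. The model for $Y$ is regular and information adds, so (C1) holds.

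*Condition (C2).* By (7), we may take $m(y,v)=\|y\|+6+\mu(v)$, where $\mu(0)=0$ and $\mu$ equals $\mu_k=4M_k/(\rho_k\beta_k^{1/2})$ on $\mathcal V_k$. The probability $\mathsf P_\theta(V\in\mathcal V_k)$ is always at most $4r_k^4$, and it is at most $\beta_k^2$ unless $k=k(\theta)$. The series $\sum_k\beta_k^2\mu_k^2$ equals $16\sum_kr_k^4$ in Model I and $16\sum_kM_k^{-4}$ in Model II. Hence $\mathsf P_\theta m^2<\infty$ for every $\theta$.

In Model I, the one exceptional level contributes at most $4r_k^4\mu_k^2=64$ to $\mathsf P_\theta\mu^2$. So the first half of (U) holds there.

*Condition (C3).* Fix a compact $\mathcal K$ and $\delta>0$. Then $\|\tau(\vartheta)-\tau(\theta)\|$ is bounded away from 0 for $\theta\in\mathcal K$ and $\|\vartheta-\theta\|>\delta$. So there is an $\varepsilon>0$ such that, with $\mathsf P_\theta$-probability tending to 1 uniformly on $\mathcal K$, the Gaussian part of $n^{-1}\{\ell_n(\vartheta)-\ell_n(\theta)\}$ is at most $-3\varepsilon$ for all such $\vartheta$. The discrete part is
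$$S_n(\vartheta)=n^{-1}\sum_i\log\{q_\vartheta(V_i)/q_\theta(V_i)\}.$$

Fix $J$, and first consider levels $k(\vartheta)\le J$. For these, $\prod_iq_\vartheta(V_i)/q_0(V_i)$ depends on the data only through the counts of the finitely many points in $\mathcal V_1\cup\dots\cup\mathcal V_J$. Choosing one maximizer for each count vector reduces the supremum of $S_n$ to a maximum over polynomially many non-random $\vartheta$. Each has $\mathsf P_\theta\{S_n(\vartheta)>\varepsilon\}\le e^{-n\varepsilon}$ by Markov's inequality. So this supremum exceeds $\varepsilon$ with probability $o(1)$, uniformly in $\theta$.

Next, if $k=k(\vartheta)>J$, then $\log(q_\vartheta/q_0)\le L_k1_{\mathcal V_k}$, where $L_k=2\log(1+M_k^2/\beta_k)=O(32^k)$. If also $k(\vartheta)\ne k(\theta)$, then
$$S_n(\vartheta)\le S_n(0)+n^{-1}\sum_i\ \sum_{k>J,\ k\ne k(\theta)}L_k1(V_i\in\mathcal V_k).$$
The last term is free of $\vartheta$ and has mean at most $\sum_{k>J}L_k\beta_k^2=O(8^{-J})$.

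Combining these bounds, outside an event of probability $o(1)+O(8^{-J}/\varepsilon)$ uniformly on $\mathcal K$, we have $\ell_n(\vartheta)<\ell_n(\theta)$ whenever $\|\vartheta-\theta\|>\delta$, except possibly when $k(\vartheta)=k(\theta)>J$. For large $J$ there are no exceptions in the following two cases.

- In either model, $\mathcal K=\{\theta\}$ and $J\ge k(\theta)$.
- In Model II, $\mathcal K$ is arbitrary and $10r_J<\delta$, since points of the same level $k$ are within $10r_k$ of each other.

The continuous likelihood then attains its maximum, and does so only within $\delta$ of $\theta$. Letting $n\to\infty$ and then $J\to\infty$ proves (C3) in both models and the second half of (U) in Model II.

*Failure of the conclusion.* Let $n=16^k$ with $k\to\infty$. Then
$$n\,\mathsf P_{t_k}(V\in\mathcal V_k)=\frac{n(\beta_k+r_k^2)^2}{\|h_{t_k}\|^2}\to\kappa:=\|h_0\|^{-2}\in[\tfrac{255}{256},1].$$
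So, with $\mathsf P_{t_k}$-probability tending to $\kappa e^{-\kappa}>0.36$, we have $\|\bar Y\|\le2$ and exactly one $V_i$ lies in $\mathcal V_k$. Call its value $v$.

Move the parameter from $t_k$ to the center of $B_v'$. This multiplies $h(v)$ by at least $M_k^2$ and leaves $h$ unchanged at the other observations. The normalization lowers the log-likelihood by at most $n\log4$, and the Gaussian part lowers it by at most $8n$. Hence, for large $k$,
$$\Lambda_n(t_k)\ge8\log M_k-20n\ge2^kn$$
on this event, and so $H_n^{t_k}(2^kn)>0.35$.

Under $\mathsf P_\Theta$, on the other hand, (C2) and (C3) give
$$\Lambda_n(t_k)\le2\|\hat\theta_n-t_k\|\sum_im(X_i)=O_{\mathsf P_\Theta}(n).$$
Therefore $\pi_{X^n}(t_k)>0.35$ with probability tending to 1. But $n^{1/2}\|t_k-\Theta\|\to\infty$ for every $\Theta$, so $\gamma_{X^n}(t_k)\to0$ in probability. Since $t_k\to0$, the theorem follows. ∎

## References

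Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.*, 3:463–482.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1998). *Efficient and Adaptive Estimation for Semiparametric Models*. Springer.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, 18:191–219.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

Martin, R. (2025). Possibilistic inferential models: a review. arXiv:2507.09007.

Martin, R. and Patel, S. S. (2026). Probabilistic approximations of possibility measures and fiducial inference for discrete models. arXiv:2611.39950.

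Martin, R. and Williams, J. P. (2024a). Large-sample theory for inferential models: a possibilistic Bernstein–von Mises theorem. arXiv:2404.15843.

Martin, R. and Williams, J. P. (2024b). Asymptotic efficiency of inferential models and a possibilistic Bernstein–von Mises theorem. arXiv:2412.15243.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

Raner, M. (2026). Efficiency of valid inferential models: Choquet-risk optimal possibility measures, and direct comparisons. arXiv:2606.30229.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.*, 40:2877–2909.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 128:3043–3046.

Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Ann. Math. Statist.*, 9:60–62.
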